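# Perturbed Large Neighborhood Search at Zero Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbed large neighborhood search (LNS) repeatedly re-optimizes some variables of a 0/1 program under a noisy objective, and serves as a substitute for global solvers in learning. We ask whether it is still an optimizer: does its stationary distribution concentrate on optimal solutions as the noise vanishes? With Gaussian noise it need not, even on a two-item assignment problem. We prove that a suitable noise exists for every problem with neighborhoods of a given shape if and only if that shape is a *2-level polytope*. We then remove this obstruction by *thinning*, which freezes each free variable again at random. After thinning, an i.i.d. noise works on all 0/1 problems if and only if its two log-tails are asymptotically equal and regularly varying with index one. Finally, thinning with logistic noise on a single coordinate matches the Gibbs distribution to any prescribed relative accuracy, uniformly over objectives and temperatures. This chain makes one local solver call per step and never rejects.

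## 1 Introduction

A combinatorial optimization layer maps scores $\theta\in\mathbb R^d$ to a solution of

$$\max_{y\in\mathcal Y}\ f(y),\qquad f(y)\triangleq\langle\theta,y\rangle,\quad \mathcal Y\subseteq\{0,1\}^d.\tag{1}$$

To train such layers without solving (1) globally, Vivier-Ardisson, Demonet, Parmentier and Blondel (2026) introduced regularized LNS (RLNS). Its entropic version is a block Gibbs sampler, but needs local marginal inference. Its perturbed version needs only a local solver (a MAP oracle), to which it passes the scores plus noise of scale $\varepsilon$. The stationary distribution $\pi_\varepsilon$ of the perturbed version is generally biased.

The Gibbs distribution and the global perturb-and-MAP distribution both concentrate on the solutions of (1) as $\varepsilon\to0$. We ask: **for which neighborhoods and which noises does $\pi_\varepsilon$ do the same?** Since $\pi_\varepsilon$ depends on $(\theta,\varepsilon)$ only through $\theta/\varepsilon$, this limit also describes a model whose scores grow during training. Our results, summarized in Table 1, are as follows.

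- In Section 3.2, we characterize the neighborhoods for which a suitable noise always exists, with and without independent coordinates.
- In Section 3.3, we introduce thinning and characterize the i.i.d. noises for which it succeeds on every 0/1 problem.
- In Section 3.4, we approximate the Gibbs distribution uniformly in $\theta$ and $\varepsilon$ using local MAP calls alone.
- In Sections 4 and 5, we give consequences for learning and for standard problems.

**Table 1.** Behavior of perturbed LNS. "Consistent" means that $\pi_\varepsilon$ concentrates on the optima for every $\theta$.

| Neighborhood shape | Thinning | Noise | Outcome |
|---|---|---|---|
| Any nontrivial shape | No | Gaussian | Fails on some instance |
| Not 2-level | No | Any | Fails on some instance |
| 2-level | No | Laplace on coordinates and facets | Consistent |
| Cube section | No | I.i.d. Laplace | Consistent |
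| Any | Yes | I.i.d. Laplace or logistic | Consistent |
| Any | Yes | Logistic on one coordinate | Uniformly close to Gibbs |

## 2 Background and related work

**Perturb-and-MAP.** Papandreou and Yuille (2011) approximate Gibbs sampling by maximizing a perturbed objective, and Berthet et al. (2020) use this idea to differentiate (1). Hazan et al. (2013) obtain unbiased samples from low-dimensional perturbations, using global MAP calls and restarts. Bertasius et al. (2017) recover local conditionals using one Gumbel variable per block configuration.

**Bias of perturbed LNS.** The closest work is Vivier-Ardisson et al. (2026). They prove that perturbed LNS targets global perturb-and-MAP exactly on product spaces with aligned blocks. Otherwise, they bound the bias through a local consistency gap and the mixing of an ideal sampler. These bounds do not identify the limit of $\pi_\varepsilon$. Their experiments use Gaussian noise.

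**Small-noise limits.** Hajek (1988) and Trouvé (1996) showed that weak reversibility makes a chain with rare transitions select the intended optima. Fukushima-Kimura and Sakai (2026) apply this theory to parallel spin updates. Our sufficiency proofs follow the same principle, and the work lies in establishing it when transitions are outputs of a solver. In game theory, the noise law is known to affect equilibrium selection (Blume, 2003; Sandholm, 2010), and Gaussian noise gives quadratic transition costs (Dokumacı and Sandholm, 2011). This is the mechanism behind our Gaussian examples. Perturbing the objective is also an established heuristic (Charon and Hudry, 2001; Ropke and Pisinger, 2006).

**2-level polytopes.** A set $\mathcal Z\subseteq\{0,1\}^n$ is *2-level* if every facet-defining functional of $\operatorname{conv}\mathcal Z$ takes exactly two values on $\mathcal Z$. Facets are taken within the affine hull. We call $\mathcal Z$ a *cube section* if

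$$\operatorname{conv}\mathcal Z=\operatorname{aff}\mathcal Z\cap[0,1]^n.$$

Cube sections are 2-level, and every 2-level set is affinely isomorphic to one (Sullivant, 2006; Gouveia et al., 2010). Our lower bound for cube sections adapts the reduced-cost argument of Ahuja and Orlin (2001) for $\ell_1$ inverse optimization.

## 3 Consistency of perturbed LNS

### 3.1 Framework

For $T\subseteq[d]$, the *neighborhood* $N(y,T)$ consists of the points of $\mathcal Y$ that agree with $y$ outside $T$. Its *shape* is its projection onto the coordinates in $T$. We write $\Delta(x,y)$ for the set of coordinates where $x$ and $y$ differ.

An *instance* is a pair $(\mathcal Y,\nu)$, where $\nu$ is a fixed distribution over sets $F\subseteq[d]$ of free variables. We always assume irreducibility: joining $x$ and $y$ whenever $\Delta(x,y)\subseteq F$ for some $F\in\operatorname{supp}\nu$ gives a connected graph on $\mathcal Y$.

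From $y$, perturbed LNS draws $F\sim\nu$ and a fresh noise $W\in\mathbb R^F$, and moves to

$$\operatorname*{arg\,max}_{x\in N(y,F)}\ f(x)+\varepsilon\langle W,x_F\rangle.\tag{2}$$

Until Section 3.4, $W$ has a positive density, so the chain is ergodic. Its law may depend on the instance, on $F$ and on the set $N(y,F)$. It may not depend on $\theta$, on $\varepsilon$, or on the position of $y$ within that set. This includes the setting of Vivier-Ardisson et al. (2026), who use a single law on $\mathbb R^d$.

Let $\operatorname{gap}(y)\triangleq\max_{\mathcal Y}f-f(y)$, and let $\mu_\varepsilon(y)\propto e^{f(y)/\varepsilon}$ be the Gibbs distribution.

**Definition 1 (Consistency).** A noise is *consistent* on an instance if, for every $\theta$, we have $\pi_\varepsilon(\{y:\operatorname{gap}(y)=0\})\to1$ as $\varepsilon\to0$.

### 3.2 Fixed neighborhoods and 2-level polytopes

Given a 2-level shape $\mathcal Z$, let $\sigma_1,\dots,\sigma_m$ list the coordinate functions followed by the facet slacks, scaled to take the values $0$ and $1$ on $\mathcal Z$. For a cube section, list only the coordinates. The *facet noise* is

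$$W\triangleq\sum_{j=1}^mL_j\nabla\sigma_j,\qquad L_j\text{ i.i.d. with density }\tfrac12e^{-|t|}.$$

On cube sections, this is i.i.d. Laplace noise.

**Proposition 1 (2-level neighborhoods suffice).** Suppose every neighborhood of an instance has a 2-level shape. Use facet noise, with at most $m$ functions per shape. Then, for all $\theta$, $\varepsilon$ and $y$,

$$\left|\log\frac{\pi_\varepsilon(y)}{\mu_\varepsilon(y)}\right|\le m(|\mathcal Y|-1)\log\left(2+\frac{2\|\theta\|_1}{\varepsilon}\right).$$

In particular, $\varepsilon\log\pi_\varepsilon(y)\to-\operatorname{gap}(y)$, and the noise is consistent.

The proof is in Appendix A.2. No condition is placed on the global polytope $\operatorname{conv}\mathcal Y$. For the converse, we attach one extra solution to each point of a shape.

**Definition 2 (Test instance).** For $\mathcal Z\subseteq\{0,1\}^n$ with $|\mathcal Z|\ge2$, let

$$\mathcal Y_{\mathcal Z}\triangleq\{(z,0),\,(z,e_z):z\in\mathcal Z\}\subseteq\{0,1\}^n\times\{0,1\}^{\mathcal Z},$$

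where $e_z$ is the unit vector indexed by $z$. The free set is chosen uniformly among $[n]$ and the $|\mathcal Z|$ singletons of extra coordinates.

Every neighborhood of this instance is a single point or has shape $\mathcal Z$ or $\{0,1\}$.

**Proposition 2 (Characterization of consistency).** On the test instance of $\mathcal Z$:

1. A consistent noise exists **if and only if** $\mathcal Z$ is 2-level.
2. A consistent noise with independent coordinates exists **if and only if** $\mathcal Z$ is a cube section.
3. No Gaussian noise is consistent.

The proof, in Appendix A.3, assumes no symmetry, moments or large deviation principle for the noise. Thus the obstruction applies even to correlated noise designed with full knowledge of the instance.

### 3.3 Thinned LNS and exponential tails

We now modify the choice of free variables.

**Definition 3 (Thinning).** Fix $p\in(0,1)$. After drawing $F$, form $T\subseteq F$ by keeping each element independently with probability $p$. Apply (2) with $T$ in place of $F$.

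Thinning uses the same solver with more variables fixed. To explain its effect, fix a total order $\prec$ on $\mathcal Y$ such that $f(x)<f(y)$ implies $x\prec y$. Let $\operatorname{box}(x,y)\triangleq N(x,\Delta(x,y))$. Two distinct solutions form a *top pair* if they are the two $\prec$-largest elements of their box.

**Lemma 1 (Paths of top pairs).** Any distinct $x,y\in\mathcal Y$ are joined by a path of top pairs whose vertices lie in $\operatorname{box}(x,y)$ and are all $\succeq\min_\prec(x,y)$.

Within the box of a top pair, shifting one score by just over the objective difference makes the second solution optimal. Thinning gives these boxes positive probability. By Lemma 1, they can reproduce any LNS move without passing below its worse endpoint.

**Proposition 3 (Characterization of universal noises).** Let $\xi$ have a positive density on $\mathbb R$, and put $s_\pm(t)\triangleq-\log\mathbb P(\pm\xi>t)$. Fix $p\in(0,1)$. Thinned LNS with i.i.d. copies of $\xi$ is consistent on every instance **if and only if**

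$$\lim_{t\to\infty}\frac{s_+(ut)}{s_+(t)}=\lim_{t\to\infty}\frac{s_-(ut)}{s_+(t)}=u\qquad\text{for all }u>0.\tag{3}$$

In that case, $\log\pi_\varepsilon(y)/s_+(1/\varepsilon)\to-\operatorname{gap}(y)$ for all $y$.

Laplace and logistic noises satisfy (3). Gaussian, Gumbel and Student noises do not. Any $p<1$ suffices, however close to one. Lemma 1 and Proposition 3 are proved in Appendices A.1 and A.4.

### 3.4 One-coordinate noise and Gibbs sampling

Perturbing a single coordinate gives a guarantee at every temperature. This noise has no density on $\mathbb R^T$, so we break ties lexicographically.

> **Algorithm 1: One step of thinned LNS with one-coordinate noise**
>
> 1. Draw $F\sim\nu$ and thin it to $T$. If $T=\emptyset$, stay at $y$.
> 2. Otherwise, draw $i$ uniformly from $T$ and a standard logistic variable $L$.
> 3. Move to the lexicographically largest maximizer of $f(x)+\varepsilon Lx_i$ over $N(y,T)$.

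For a kernel $P$ and a positive distribution $\mu$, define the flow $Q(A,B)\triangleq\sum_{x\in A,\,y\in B}\mu(x)P(x,y)$.

**Proposition 4 (Uniform approximation of the Gibbs distribution).** Suppose free sets have at most $k$ elements and neighborhoods have at most $M$ elements. Put $\delta\triangleq4M\big((1-p)^{-k}-1\big)$.

1. For all $\theta$, $\varepsilon$ and $y$, Algorithm 1 satisfies
$$\left|\log\frac{\pi_\varepsilon(y)}{\mu_\varepsilon(y)}\right|\le(|\mathcal Y|-1)\log(1+\delta).\tag{4}$$
In particular, for $\eta\in(0,1]$, the left side is at most $\eta$ whenever $p\le\eta/(8kM|\mathcal Y|)$.
2. Let $Q$ and $Q^{\rm ent}$ be the flows under $\mu_\varepsilon$ of Algorithm 1 and of the unthinned block Gibbs sampler. For all $A\subseteq\mathcal Y$,
$$Q(A,A^c)\ge\frac{\min(p,1-p)^k}{2M}\,Q^{\rm ent}(A,A^c).$$
3. There are arbitrarily large instances with $k=2$ and $M=3$ on which, at $\theta=0$, the left side of (4) is at least $p(|\mathcal Y|-1)/4$ for some $y$.

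The proof is in Appendix A.5. The constant in part 2 does not depend on $\theta$ or $\varepsilon$, so thinning creates no energy barriers beyond those of the original neighborhoods. Part 3 shows that the order $p|\mathcal Y|$ in (4) is sharp for small $p$ and bounded neighborhoods.

Parts 1 and 2, and the sufficiency half of Proposition 3, never use linearity of $f$. They hold for any objective on $\mathcal Y$, including the log-density of a binary Markov random field.

## 4 Learning with perturbed LNS

For a target $y$, the long-run RLNS gradient estimate converges to $\widehat g(\theta;y)\triangleq\mathbb E_{\pi_\varepsilon}[Y]-y$.

**Gaussian noise.** In the first example of Section 5, $\pi_\varepsilon$ concentrates on a solution $y$ different from the unique optimum $y^\star$. At fixed $\varepsilon$, it follows that $\widehat g(t\theta;y)\to0$ as $t\to\infty$. The gradient of the global perturbed Fenchel-Young loss tends instead to $y^\star-y\ne0$. The training signal therefore vanishes along a ray on which the layer's prediction is wrong.

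**One-coordinate noise.** The gradient of the loss $-\varepsilon\log\mu_\varepsilon(y)$ is $\mathbb E_{\mu_\varepsilon}[Y]-y$. With $p$ chosen as in Proposition 4(1), the total variation distance between $\pi_\varepsilon$ and $\mu_\varepsilon$ is at most $1-e^{-\eta}\le\eta$. Hence $\widehat g$ is within $\eta$ of the maximum likelihood gradient in $\ell_\infty$ norm, on the whole parameter space.

## 5 Examples

**Generalized assignment.** Take two items and two bins of capacity one. All weights are one, except that item 1 does not fit in bin 2. Let $a,b,c$ denote the item-bin assignments $(1,1),(2,1),(2,2)$, with scores $1,5,3$. The feasible solutions are $\emptyset,a,b,c,ac$, and the optimum is $b$.

As in Vivier-Ardisson et al. (2026), free one uniformly chosen bin and use standard Gaussian noise. Put $\Psi(u)\triangleq\mathbb P(\varepsilon W_1>u)$, so that $\log\Psi(u)\sim-u^2/(2\varepsilon^2)$ for $u>0$.

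Stationary flow balance across $\{c,ac\}$ gives $\pi_\varepsilon(\emptyset)+\pi_\varepsilon(a)\le2\Psi(3)$. The move $b\to a$ occurs if bin 1 is free, $\varepsilon W_a>2$ and $\varepsilon W_b<-2$. Thus

$$\pi_\varepsilon(b)\le\frac{\pi_\varepsilon(a)}{P(b,a)}\le\frac{4\Psi(3)}{\Psi(2)^2}\longrightarrow0,$$

because $9>8$. Also $\pi_\varepsilon(c)\to0$, since $P(c,ac)\ge1/4$ and the probability of leaving $ac$ vanishes. The chain concentrates on the suboptimal solution $ac$, so its total variation bias tends to one.

The local problems in generalized assignment are knapsacks, which need not be 2-level: an example is $x_1+x_2+x_3\le2$. Thinning with Laplace noise is nevertheless consistent, by Proposition 3.

**Subset selection and flows.** For $\kappa$-hot vectors and 0/1 network flows, every shape is a cube section by total unimodularity. I.i.d. Laplace noise is therefore consistent without thinning.

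**Independent sets.** If every free set induces a perfect graph, all shapes are 2-level (Gouveia et al., 2010). Facet noise then perturbs vertices and maximal cliques.

With single-vertex updates and standard Gaussian noise, detailed balance gives $\pi_\varepsilon(y)\propto\prod_{i:y_i=1}(1-\Psi(\theta_i))/\Psi(\theta_i)$. For positive weights, the limit therefore maximizes $\sum_i\theta_i^2y_i$. On a star with $r^2$ unit leaves and a center of weight $r+1$, it selects the center. Its approximation ratio tends to zero as $r$ grows.

## Conclusion

Without thinning, the neighborhood shapes that always admit a consistent noise are exactly the 2-level ones. With thinning, the geometry no longer matters, and an i.i.d. noise works on every instance exactly when it satisfies (3).

**Limitations.** These results concern stationary distributions and do not give polynomial running times. The constants involve $|\mathcal Y|$, and high accuracy in Proposition 4 requires a small $p$, which slows the chain. Proposition 2 is a worst-case statement: a particular instance with other shapes may still admit a consistent noise. We do not treat non-binary variables or selection rules that depend on the current solution, such as route-based selection in vehicle scheduling.

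## References

- R. K. Ahuja and J. B. Orlin. Inverse optimization. *Operations Research*, 2001.
- G. Bertasius, Q. Liu, L. Torresani and J. Shi. Local perturb-and-MAP for structured prediction. *AISTATS*, 2017.
- Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert and F. Bach. Learning with differentiable perturbed optimizers. *NeurIPS*, 2020.
- L. E. Blume. How noise matters. *Games and Economic Behavior*, 2003.
- I. Charon and O. Hudry. The noising methods: a generalization of some metaheuristics. *European Journal of Operational Research*, 2001.
- E. Dokumacı and W. H. Sandholm. Large deviations and multinomial probit choice. *Journal of Economic Theory*, 2011.
- B. H. Fukushima-Kimura and A. Sakai. Ground-state search MCMC methods incorporating parallel trials. arXiv:2612.44543, 2026.
- J. Gouveia, P. A. Parrilo and R. R. Thomas. Theta bodies for polynomial ideals. *SIAM Journal on Optimization*, 2010.
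- B. Hajek. Cooling schedules for optimal annealing. *Mathematics of Operations Research*, 1988.
- T. Hazan, S. Maji and T. Jaakkola. On sampling from the Gibbs distribution with random maximum a-posteriori perturbations. *NeurIPS*, 2013.
- C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 1993.
- G. Papandreou and A. L. Yuille. Perturb-and-MAP random fields. *ICCV*, 2011.
- S. Ropke and D. Pisinger. An adaptive large neighborhood search heuristic for the pickup and delivery problem with time windows. *Transportation Science*, 2006.
- W. H. Sandholm. Orders of limits for stationary distributions, stochastic dominance, and stochastic stability. *Theoretical Economics*, 2010.
- S. Sullivant. Compressed polytopes and statistical disclosure limitation. *Tohoku Mathematical Journal*, 2006.
- A. Trouvé. Cycle decompositions and simulated annealing. *SIAM Journal on Control and Optimization*, 1996.
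- G. Vivier-Ardisson, L. Demonet, A. Parmentier and M. Blondel. Regularized large neighborhood search. arXiv:2606.02294, 2026.

## A Proofs

Unless stated otherwise, limits are taken as $\varepsilon\to0$ with all other data fixed.

### A.1 Proof of Lemma 1 and two auxiliary lemmas

*Proof of Lemma 1.* We use induction on $|\Delta(x,y)|$. If $\{x,y\}$ is a top pair, as it is when $|\Delta(x,y)|=1$, we are done. Otherwise some $z\in\operatorname{box}(x,y)\setminus\{x,y\}$ satisfies $z\succ\min_\prec(x,y)$. The sets $\Delta(x,z)$ and $\Delta(z,y)$ are nonempty and partition $\Delta(x,y)$. Concatenate the paths given by induction for $(x,z)$ and $(z,y)$. ∎

The next lemma is a cut version of the entrywise perturbation bound of O'Cinneide (1993).

**Lemma 2 (Balanced cuts).** Let $P$ be irreducible on $\mathcal Y$ with stationary distribution $\pi$, and let $Q$ be its flow under a positive distribution $\mu$. If $Q(A^c,A)\le C\,Q(A,A^c)$ for all $A$, then $|\log(\pi/\mu)|\le(|\mathcal Y|-1)\log C$ pointwise.

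*Proof.* Order the states so that the values of $h=\pi/\mu$ satisfy $h_1\ge h_2\ge\cdots$. Let $A$ consist of the first $j<|\mathcal Y|$ states. The stationary flows into and out of $A$ are equal, so

$$h_jQ(A,A^c)\le h_{j+1}Q(A^c,A).$$

Irreducibility gives $Q(A,A^c)>0$, hence $h_j\le Ch_{j+1}$. The claim follows because $\min h\le1\le\max h$. ∎

**Lemma 3 (Tails of sums).** Let $s=s(\varepsilon)\to\infty$. Suppose $X_1,\dots,X_n\ge0$ are independent and $\mathbb P(\varepsilon X_i\ge u)\le e^{-us+o(s)}$ for every $i$ and $u>0$. Then $\sum_iX_i$ satisfies the same bound.

*Proof.* Fix an integer $K$ and set $j_i=\min(K,\lfloor K\varepsilon X_i/u\rfloor)$. If $\varepsilon\sum_iX_i\ge u$, then $\sum_ij_i\ge K-n$. By independence, each of the finitely many such vectors $(j_i)$ has probability at most $e^{-u(1-n/K)s+o(s)}$. Take a union bound, and then let $K\to\infty$. ∎

### A.2 Proof of Proposition 1 (2-level neighborhoods suffice)

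Fix a neighborhood $N$ with shape $\mathcal Z$. The affine map $\sigma=(\sigma_j)_j$ is injective. Its image $\sigma(\mathcal Z)$ is a cube section, since the inequalities $0\le\sigma_j\le1$ include all facet inequalities. In these coordinates the noise is i.i.d. Laplace and the objective is still linear. We may thus assume

$$\operatorname{conv}\mathcal Z=\{x\in[0,1]^m:Bx=b\},\qquad W=(L_1,\dots,L_m).$$

Let $y^\star$ be optimal in $N$. For $y\in N$, let $q(y)$ be the probability that (2) returns $y$, and put $g(y)=(f(y^\star)-f(y))/\varepsilon$.

**Upper bound.** If $y$ is returned, then $\|W\|_1\ge\langle W,y-y^\star\rangle\ge g(y)$. Since $\|W\|_1$ has the Gamma$(m,1)$ law,

$$q(y)\le(1+g(y))^me^{-g(y)}.$$

**Lower bound.** By LP duality, subtracting a combination of the rows of $B$ from the objective gives a vector $c$ that $y^\star$ maximizes over the whole cube. This changes the objective by a constant on $\mathcal Z$, so

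$$\varepsilon g(y)=\sum_{i:\,y_i\ne y_i^\star}|c_i|.$$

The point $y$ is returned whenever $(2y_i-1)(c_i+\varepsilon L_i)>0$ for all $i$. These events are independent. Each has probability at least $1/2$ if $y_i=y_i^\star$, and exactly $\frac12e^{-|c_i|/\varepsilon}$ otherwise. Hence $q(y)\ge2^{-m}e^{-g(y)}$.

**Stationary distribution.** The quantity $\mu_\varepsilon(x)e^{-g(y)}$ is symmetric in $x,y\in N$, and $g\le\|\theta\|_1/\varepsilon$. Therefore

$$\mu_\varepsilon(x)q(y)\le(2+2\|\theta\|_1/\varepsilon)^m\,\mu_\varepsilon(y)q(x).$$

Average over $F\sim\nu$ and apply Lemma 2. ∎

### A.3 Proof of Proposition 2 (Characterization of consistency)

Both "if" statements follow from Proposition 1. For the remaining claims, assume a consistent noise on $\mathcal Y_{\mathcal Z}$.

Write the scores as $(\theta,\phi)\in\mathbb R^n\times\mathbb R^{\mathcal Z}$. Let $W$ be the noise on the neighborhood $\mathcal Z\times\{0\}$, and let $V_z$ be the noise on $\{(z,0),(z,e_z)\}$. Define

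$$q_\varepsilon(\theta;z)=\mathbb P\big(z\text{ maximizes }\langle\theta+\varepsilon W,\cdot\rangle\text{ on }\mathcal Z\big),\qquad\lambda_z(t)=\log\frac{\mathbb P(V_z>-t)}{\mathbb P(V_z<-t)}.$$

The chain satisfies detailed balance with

$$\pi_\varepsilon(z,0)\propto q_\varepsilon(\theta;z),\qquad\pi_\varepsilon(z,e_z)=\pi_\varepsilon(z,0)\,e^{\lambda_z(\phi_z/\varepsilon)}.$$

**Step 1: Consistency forces Gibbs exponents.** We show that there is $s=s(\varepsilon)\to\infty$ such that, for all $\theta$ and $z$,

$$\frac{\log q_\varepsilon(\theta;z)}{s}\longrightarrow-\max_{x\in\mathcal Z}\langle\theta,x-z\rangle.\tag{5}$$

Let $z$ maximize $\theta$ on $\mathcal Z$, and let $z'\ne z$. Put $g=\langle\theta,z-z'\rangle\ge0$ and $r_\varepsilon=\log\big(q_\varepsilon(\theta;z)/q_\varepsilon(\theta;z')\big)$. Take $\phi_z=a>0$, $\phi_{z'}=b>0$, and all other entries of $\phi$ zero. The unique optimum is $(z,e_z)$ if $b-a<g$, and $(z',e_{z'})$ if $b-a>g$. Consistency gives

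$$r_\varepsilon+\lambda_z(a/\varepsilon)-\lambda_{z'}(b/\varepsilon)\longrightarrow\begin{cases}+\infty&\text{if }b-a<g,\\-\infty&\text{if }b-a>g.\end{cases}\tag{6}$$

At $\theta=0$, every point is a maximizer and $r_\varepsilon$ is constant. Thus, for all $z\ne z'$,

$$\lambda_z(a/\varepsilon)-\lambda_{z'}(b/\varepsilon)\to+\infty\qquad\text{whenever }a>b>0.\tag{7}$$

This also holds for $z=z'$, by passing through another index at the value $(a+b)/2$.

Fix $z_0\in\mathcal Z$ and set $I_\varepsilon(a,b)=\lambda_{z_0}(b/\varepsilon)-\lambda_{z_0}(a/\varepsilon)$. The conditions in (6) are strict. We can therefore move $a$ and $b$ slightly and use (7) to replace both indices by $z_0$:

$$r_\varepsilon-I_\varepsilon(a,b)\longrightarrow\begin{cases}+\infty&\text{if }b-a<g,\\-\infty&\text{if }b-a>g.\end{cases}\tag{8}$$

Every $g>0$ arises from some $\theta,z,z'$. Hence, if $0<b-a<b'-a'$, choosing $g$ between the two lengths shows that $I_\varepsilon(a,b)\le I_\varepsilon(a',b')$ for small $\varepsilon$.

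Set $s=I_\varepsilon(1,2)$, which diverges by (7). Suppose $0<b-a<j/l$ for positive integers $j,l$. Split $[a,b]$ into $j$ equal intervals and $[1,2]$ into $l$ equal intervals. Each of the former is shorter than each of the latter. Since $I_\varepsilon$ is additive, $I_\varepsilon(a,b)\le(j/l)s$ for small $\varepsilon$. The reverse inequality holds in the same way when $b-a>j/l$.

Thus $I_\varepsilon(a,b)/s\to b-a$, and antisymmetry extends this to all $a,b>0$. Now (8) gives $r_\varepsilon/s\to g$. As the probabilities $q_\varepsilon(\theta;\cdot)$ sum to one, (5) follows.

**Step 2: A tail bound.** Define the width seminorm $\omega(c)=\max_{x,x'\in\mathcal Z}\langle c,x-x'\rangle$, with kernel $H$. We claim that

$$\mathbb P\big(\omega(\varepsilon W)\ge u\big)\le e^{-us+o(s)}\qquad\text{for all }u>0.\tag{9}$$

Let $C_z$ be the cone of vectors maximized at $z$. These finitely many cones cover $\mathbb R^n$. For $c\in C_z$ we have $\omega(c)=\max_x\langle c,z-x\rangle$, so (5) gives

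$$\mathbb P(\varepsilon W\in c+C_z)=q_\varepsilon(-c;z)=e^{-\omega(c)s+o(s)}.\tag{10}$$

The same formula for $\omega$ shows that $\omega(c+c')\ge\omega(c)$ for $c,c'\in C_z$.

Write $C_z=H+\operatorname{cone}(v_1,\dots,v_J)$ with $\omega(v_j)=1$, and fix $\tau>0$. Given $w=h+\sum_j\alpha_jv_j\in C_z$ with $h\in H$, $\alpha_j\ge0$ and $\omega(w)\ge u$, put

$$c=\sum_j\beta_jv_j,\qquad\beta_j=\min\big(u,\ \tau\lfloor\alpha_j/\tau\rfloor\big).$$

Then $w\in c+C_z$, and $c$ ranges over a finite set. If some $\beta_j=u$, then $\omega(c)\ge u$. Otherwise $\omega(w-c)\le J\tau$. In both cases $\omega(c)\ge u-J\tau$. A union bound using (10), followed by $\tau\to0$, proves (9).

**Step 3: The shape is 2-level.** Suppose it is not. Then there are a facet $G$, a vector $\theta$ maximized exactly on $G$, and a point $z\in\mathcal Z$ that neither maximizes nor minimizes $\theta$. Let $\bar x$ be the average of the vertices of $G$, and put $g=\langle\theta,\bar x-z\rangle>0$.

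We claim that, for some $\rho\in(0,1)$,

$$\langle w,z-\bar x\rangle\le\rho\,\omega(w)\qquad\text{for all }w.\tag{11}$$

The inequality holds with $\rho=1$. If it held for no smaller value, compactness of $\{\omega=1\}$ modulo $H$ would give $w$ with $\langle w,z-\bar x\rangle=\omega(w)=1$. Then $z$ maximizes $w$ and $\bar x$ minimizes it. Since $\bar x$ lies in the relative interior of a facet, $w$ is a negative multiple of $\theta$ modulo $H$. So $z$ minimizes $\theta$, contrary to its choice. This proves (11).

If $z$ maximizes $\theta+\varepsilon W$, it scores at least as much as $\bar x$, so

$$g\le\langle\varepsilon W,z-\bar x\rangle.\tag{12}$$

By (9) and (11), $q_\varepsilon(\theta;z)\le e^{-gs/\rho+o(s)}$. This contradicts (5) and proves part 1.

**Step 4: Independent coordinates.** Suppose the coordinates of $W$ are independent. Let $D$ be the set of coordinates that are nonconstant on $\mathcal Z$. The $i$th unit vector has width one for $i\in D$, and width zero otherwise. Hence $\omega(W)\ge|W_i|-\sum_{j\ne i}|W_j|$ for $i\in D$. For $0<\tau<u$, independence gives

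$$\mathbb P(\varepsilon|W_i|\ge u)\ \mathbb P\Big(\varepsilon\sum_{j\ne i}|W_j|\le\tau\Big)\le\mathbb P\big(\omega(\varepsilon W)\ge u-\tau\big).$$

The second factor tends to one. Applying (9), letting $\tau\to0$ and using Lemma 3, we obtain

$$\mathbb P\Big(\varepsilon\sum_{i\in D}|W_i|\ge u\Big)\le e^{-us+o(s)}.\tag{13}$$

Suppose $\mathcal Z$ is not a cube section. Then some facet $G$ lies in no hyperplane $\{x_i=0\}$ or $\{x_i=1\}$ with $i\in D$. The average $\bar x$ of its vertices satisfies $0<\bar x_i<1$ for all $i\in D$.

Choose $z\in\mathcal Z\setminus G$, and define $\theta$ and $g$ as in Step 3. Here $\rho=\max_{i\in D}|z_i-\bar x_i|<1$, and (12) implies $g\le\rho\,\varepsilon\sum_{i\in D}|W_i|$. By (13), $q_\varepsilon(\theta;z)\le e^{-gs/\rho+o(s)}$. This contradicts (5) and proves part 2.

**Step 5: Gaussian noise.** Since $q_{\varepsilon/2}(\theta;z)=q_\varepsilon(2\theta;z)$, applying (5) to a suboptimal $z$ gives $s(\varepsilon/2)/s(\varepsilon)\to2$. Hence $s(2^{-j})=2^{j+o(j)}$ as $j\to\infty$.

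If $W$ is Gaussian, a suboptimal $z$ has $q_\varepsilon(\theta;z)\le e^{-c/\varepsilon^2}$ for some $c>0$ and all small $\varepsilon$. Then (5) gives $s(2^{-j})\ge c'4^j$ for some $c'>0$ and all large $j$. This contradiction proves part 3. ∎

### A.4 Proof of Proposition 3 (Characterization of universal noises)

**Necessity.** Take the test instance of $\mathcal Z=\{0,1\}$. Its free sets are singletons, so thinning only makes the chain lazy and leaves $\pi_\varepsilon$ unchanged. Step 1 of Appendix A.3 therefore applies. Using (5) with $\theta=\mp u$ gives $s_\pm(u/\varepsilon)/s(\varepsilon)\to u$, which implies (3).

**Sufficiency.** Let $s=s_+(1/\varepsilon)$, and let $Q$ be the flow under $\mu\propto e^{sf}$. A move from $x$ to $y$ requires $\varepsilon\|W\|_1\ge f(x)-f(y)$. By (3) and Lemma 3,

$$Q(x,y)\le e^{o(s)}\min(\mu(x),\mu(y)).\tag{14}$$

Let $u\prec v$ be a top pair with $T=\Delta(u,v)$ contained in some $F\in\operatorname{supp}\nu$. The thinned set equals $T$ with a fixed positive probability. On this event, put $\zeta_i=(u_i-v_i)W_i$ for $i\in T$.

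If all $\zeta_i<0$, then $v$ maximizes $f$ on the box and uniquely maximizes the noise term. Thus $P(u,v)$ is bounded below by a positive constant.

Suppose instead that all $\zeta_i>0$ and that $\varepsilon\zeta_j>f(v)-f(u)$ for one fixed $j\in T$. Then $u$ beats $v$. It also beats every other point of the box, because it has at least the same $f$-value and a strictly larger noise term. By (3), $P(v,u)\ge e^{-s(f(v)-f(u))-o(s)}$. Therefore

$$\min\big(Q(u,v),Q(v,u)\big)\ge e^{-o(s)}\min(\mu(u),\mu(v)).\tag{15}$$

Now fix a cut $A$, and let $x\in A^c$, $y\in A$ satisfy $P(x,y)>0$. Then $\Delta(x,y)$ lies in some free set. The path from Lemma 1 contains a top pair crossing the cut, both of whose weights are at least $\min(\mu(x),\mu(y))$. By (14) and (15), $Q(x,y)\le e^{o(s)}Q(A,A^c)$.

There are finitely many pairs and cuts, so Lemma 2 applies with $C=e^{o(s)}$. It gives $\log\pi_\varepsilon(y)=\log\mu(y)+o(s)=-s\operatorname{gap}(y)+o(s)$. ∎

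### A.5 Proof of Proposition 4 (Uniform approximation of the Gibbs distribution)

Write $\mu=\mu_\varepsilon$, and let $\prec$ order solutions by $f$ and then lexicographically. Fix $F\in\operatorname{supp}\nu$, and let $Q_F$ be the flow conditional on $F$. Each $T\subseteq F$ has probability $w_T=p^{|T|}(1-p)^{|F|-|T|}$.

**Step 1: Decomposing the flow.** Fix $T\ne\emptyset$, a neighborhood $N$ for $T$, and $i\in T$. Let $\Lambda$ consist of the $\prec$-largest point of $N$ with $x_i=0$ and the $\prec$-largest point with $x_i=1$, whenever these exist. Because $L$ is logistic, the oracle returns $y\in\Lambda$ with probability $\mu(y)/\mu(\Lambda)$.

The triple $(T,N,i)$ thus contributes

$$\frac{w_T}{|T|}\,\frac{\mu(x)\mu(y)}{\mu(\Lambda)}\qquad(x\in N,\ y\in\Lambda)\tag{16}$$

to $Q_F(x,y)$. Off the diagonal, write $Q_F=S+R$, where $S$ collects the terms with $x\in\Lambda$ and $R$ collects the others. The flow $S$ is symmetric.

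Let $e=\{u,v\}$ be a top pair with $T_e\triangleq\Delta(u,v)\subseteq F$. For $T=T_e$ and $N=\operatorname{box}(u,v)$, every $i\in T$ gives $\Lambda=e$. Hence

$$S(u,v)\ge\tfrac12w_{T_e}\min(\mu(u),\mu(v)).\tag{17}$$

Together with Lemma 1, this shows that the full chain is irreducible. It is aperiodic because $T=\emptyset$ has positive probability.

**Step 2: Rerouting the remainder through smaller sets.** Consider a term (16) with $x\notin\Lambda$. We claim that $x$ and $y$ are joined within $N$ by a path of top pairs $e$ with $T_e\subsetneq T$, all of whose vertices have weight at least $\min(\mu(x),\mu(y))$.

If $\Delta(x,y)\ne T$, this is Lemma 1. Otherwise, let $a\in\Lambda$ be the point with $a_i=x_i$. Then $a\succ x$ and $a\ne y$, so $\Delta(x,a)$ and $\Delta(a,y)$ are complementary nonempty subsets of $T$. Apply Lemma 1 to $(x,a)$ and to $(a,y)$.

**Step 3: Balancing cuts.** Fix $A\subseteq\mathcal Y$. For each $(T,N)$ contributing to $R(A^c,A)$, let $h$ be the largest value of $\min(\mu(x),\mu(y))$ among its contributing terms.

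The set $\Lambda$ contains the best point of $N$, so $\mu(x)\mu(y)/\mu(\Lambda)\le\min(\mu(x),\mu(y))$. There are at most $2M$ terms for each $i$. The contribution of $(T,N)$ is therefore at most $2Mw_Th$.

By Step 2, some top pair $e\subseteq N$ crosses the cut, satisfies $T_e\subsetneq T$, and has both weights at least $h$. Charge $(T,N)$ to this pair. By (17), its contribution is at most $4M(w_T/w_{T_e})S(e)$.

Given $e$ and $T$, the neighborhood $N$ is determined. Moreover,

$$\sum_{T_e\subsetneq T\subseteq F}\frac{w_T}{w_{T_e}}=(1-p)^{-(|F|-|T_e|)}-1\le(1-p)^{-k}-1.$$

Summing over crossing pairs gives $R(A^c,A)\le\delta\,S(A,A^c)$. Hence $Q_F(A^c,A)\le(1+\delta)Q_F(A,A^c)$. Averaging over $F$ and applying Lemma 2 proves (4). The stated choice of $p$ works because $(1-p)^{-k}-1\le2kp$ when $kp\le1/2$.

**Step 4: Comparison with block Gibbs sampling.** Let $N$ be a neighborhood for $F$ that meets both $A$ and $A^c$. Put $h=\min(\max_{N\cap A}\mu,\ \max_{N\setminus A}\mu)$. Conditional on $F$, the block Gibbs flow across the cut within $N$ is

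$$\frac{\mu(N\cap A)\,\mu(N\setminus A)}{\mu(N)}\le Mh.$$

Lemma 1, applied to the best points on the two sides, gives a crossing top pair in $N$ with both weights at least $h$. By (17), its flow is at least $\frac12\min(p,1-p)^kh$. Summing over $N$ and averaging over $F$ proves part 2.

**Step 5: Sharpness.** Take $r$ blocks of two coordinates, and choose the free set uniformly among the blocks. Let $\mathcal Y=\bigcup_{j=1}^r\mathcal Y_j$, where

$$\mathcal Y_j=\{(10,\dots,10,\ z,\ 00,\dots,00):z\in\{00,10,01\}\}$$

with $z$ in block $j$. Then $|\mathcal Y|=2r+1$. The only nontrivial neighborhood of block $j$ is $\mathcal Y_j$, and the point $z=10$ of $\mathcal Y_j$ is the point $z=00$ of $\mathcal Y_{j+1}$.

Let $\theta=0$. If both coordinates of block $j$ survive thinning, then $\Lambda=\{10,01\}$ in $\mathcal Y_j$ for either choice of $i$. Conditional on choosing this block, the transitions within $\mathcal Y_j$ therefore satisfy, for $z\in\{10,01\}$,

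$$P(00,z)=\frac p2,\qquad P(z,00)=\frac{p(1-p)}2,\qquad P(10,01)=P(01,10)=\frac{p^2}2.$$

The chain is reversible, with weights proportional to $(1-p,1,1)$ on each $\mathcal Y_j$. The stationary probabilities of $(10,\dots,10)$ and $(00,\dots,00)$ thus differ by the factor $(1-p)^{-r}$. Since $\mu$ is uniform, one of these two points has

$$\left|\log\frac{\pi_\varepsilon}{\mu}\right|\ge\frac r2\log\frac1{1-p}\ge\frac{p(|\mathcal Y|-1)}4.$$

This proves part 3. ∎
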